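# On the Convergence of Gridded Monte Carlo Likelihoods without Pointwise Continuity or Wald's Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Geyer (1992) proved that the Monte Carlo log likelihood hypoconverges if the unnormalized densities are pointwise semicontinuous in the parameter and, when data are missing, have integrable local envelopes. We remove both requirements by making different use of the same simulations. The likelihood is evaluated on a finite grid of subexponentially growing size, and batch means of the importance weights are capped at twice their median. For every family and every positive Harris recurrent sampler, the result is almost surely bounded above and below by trimmed versions of the exact likelihood, asymptotically and uniformly over the grid.

Suppose the grids are rich enough to recover local suprema of the exact likelihood (density suffices if it is continuous). With missing data and a known normalizer, hypoconvergence then holds if and only if the exact likelihood is upper semicontinuous. A well separated maximizer is found without any compactness assumption. With complete data and an unknown normalizer the cap is not needed, and we give a necessary and sufficient condition for hypoconvergence on all such grids. The same condition is sufficient when data are missing and the normalizer is unknown. We also show that, for unknown normalizers, no algorithm that only evaluates the densities can do without a substitute for compactness.

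## 1 Monte Carlo Likelihood

### 1.1 Normalized Families and Missing Data

Let $\{h_\theta:\theta\in\Theta\}$ be unnormalized densities for a pair $(X,Y)$, of which only $Y=y$ is observed. Fix another unnormalized density $h_\psi$ that dominates the family, both jointly and given $Y=y$, and put $w_\theta=h_\theta/h_\psi$. Up to a constant, the log likelihood is $\log E_\psi(w_\theta\mid Y=y)-\log E_\psi w_\theta$. Monte Carlo maximum likelihood replaces the two expectations by averages over simulations (Geyer and Thompson, 1992; Thompson and Guo, 1991; Gelfand and Carlin, 1991).

We use only the following structure. There are probability measures $\alpha$ and $\beta$ on countably generated $\sigma$-fields, and finite nonnegative functions $u_\theta$ and $v_\theta$, integrable for $\alpha$ and $\beta$ respectively. Writing $\pi g$ for $\int g\,d\pi$,

$$a(\theta)=\alpha u_\theta,\qquad c(\theta)=\beta v_\theta>0,\qquad l(\theta)=\log\frac{a(\theta)}{c(\theta)}.\tag{1}$$

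We set $\log(0/t)=-\infty$ for $t\ge0$ and $\log(s/0)=+\infty$ for $s>0$. A term that can be calculated exactly is treated as an integral over a one-point space. We speak of *complete data* when this is so for $a$, and of a *known normalizer* when it is so for $c$.

The simulations are two positive Harris recurrent Markov chains with invariant distributions $\alpha$ and $\beta$. They may start anywhere, be periodic, and depend on each other. An irreducible Metropolis–Hastings sampler is such a chain, after removal of at most a null set of starting points (Tierney, 1994; Meyn and Tweedie, 2009, Theorem 9.1.5). With $E_n$ denoting the average over the first $n$ states of the appropriate chain, the usual approximation is

$$l_n(\theta)=\log\frac{E_nu_\theta}{E_nv_\theta}.\tag{2}$$

### 1.2 Known Convergence Results

Let $\Theta$ be a separable metric space and $\mathcal N(\theta)$ the set of open neighborhoods of $\theta$. Functions $f_n$ *hypoconverge* to $f$ if, at every $\theta$,

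$$\inf_{B\in\mathcal N(\theta)}\limsup_n\sup_Bf_n\ \le\ f(\theta)\ \le\ \inf_{B\in\mathcal N(\theta)}\liminf_n\sup_Bf_n.\tag{3}$$

Theorem 1 of Geyer (1992) says that for complete data $l_n$ hypoconverges to $l$ almost surely under two assumptions. The maps $\theta\mapsto w_\theta(x)$ must be lower semicontinuous at each $\theta$ for almost all $x$. They must also be upper semicontinuous for the observed $x$ and for all $x$ outside one null set. His Theorems 2 and 3 treat missing data and add a condition modeled on Wald (1949):

$$\alpha\Big(\sup_{\varphi\in B}u_\varphi\Big)<\infty\quad\text{for some }B\in\mathcal N(\theta),\text{ for each }\theta.\tag{4}$$

His Theorem 4 deduces convergence of the maximizers, provided they stay in a compact set.

General laws of large numbers for this kind of convergence are given by Artstein and Wets (1995), Hess (1996), and Choirat, Hess and Seri (2003). They assume a pointwise semicontinuous integrand and a one-sided integrability condition, which for the numerator of (2) is (4). Feinberg, Kasyanov and Royset (2022) let measures and integrands vary, under semicontinuity and uniform integrability conditions. Cappé et al. (2002), Sung and Geyer (2007), and Miasojedow et al. (2016) let the data grow with the simulation, under envelope, smoothness or concavity assumptions. Papaspiliopoulos, Stumpf-Fétizon and Weare (2026) obtain uniform convergence for smooth marginal likelihoods by combining simulations at several parameter values.

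We dispense with pointwise semicontinuity, with (4), and, for a known normalizer, with compactness. Section 3 shows that this cannot be done for (2) as it stands, so we make two changes to it.

### 1.3 Grids and Capped Averages

Choose nonrandom finite sets $\Theta_n\subset\Theta$, called *grids*, and integers $K=K_n$ such that

$$K_n/n\to0,\qquad \log(n|\Theta_n|)/K_n\to0.\tag{5}$$

Cut the first $Km$ states of a chain into $K$ consecutive batches of length $m=\lfloor n/K\rfloor$. For a function $g\ge0$, let $\bar g_1,\dots,\bar g_K$ be its batch means and $\operatorname{med}_ng$ the $\lceil K/2\rceil$-th smallest of them. Define

$$\tilde E_ng=\frac1K\sum_{k=1}^K\min(\bar g_k,\,2\operatorname{med}_ng),\qquad \tilde l_n(\theta)=\log\frac{\tilde E_nu_\theta}{\tilde E_nv_\theta}\quad(\theta\in\Theta_n),\tag{6}$$

and put $\tilde l_n=-\infty$ off the grid. We write $l_n^\circ$ for the function equal to the uncapped $l_n$ on $\Theta_n$ and to $-\infty$ elsewhere. In statements about $l_n^\circ$, condition (5) is replaced by $\log|\Theta_n|=o(n)$.

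The grids are *admissible* if they satisfy (5), increase with $n$, and have a union $D$ such that $\sup_{B\cap D}l=\sup_Bl$ for every open $B$. Admissible grids exist: take a maximizing sequence for $l$ in each set of a countable base. If $l$ is continuous, any dense $D$ will do. On $\mathbb R^d$ the *standard choice*

$$K_n=\lfloor n^{1/3}\rfloor,\qquad \Theta_n=2^{-p}\mathbb Z^d\cap[-2^p,2^p]^d,\qquad p=\lfloor n^{1/4}\rfloor,$$

is admissible for every continuous $l$. It amounts to storing the parameter with $O(n^{1/4})$ binary digits.

Both devices have a history. The grids are sieves (Grenander, 1981). The median of batch means goes back to Nemirovsky and Yudin (1983); see Lugosi and Mendelson (2019) for uniform versions, Niemiro and Pokarowski (2009) and Lovas and Tukora (2026) for dependent samples, and Deligiannidis et al. (2024) for importance sampling. Individual weights are capped by Ionides (2008) and Orenstein (2018). Gogate, Bidyuk and Dechter (2007) bound a likelihood from below by Markov's inequality, which is also our starting point. Devale, Devulapalli and Hanneke (2025) study uniform estimation of bounded means by estimators other than the average. What we add is a uniform bound that needs only first moments and no mixing rate, and the convergence theory that follows from it.

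## 2 Convergence of the Gridded Likelihood

### 2.1 Uniform Bounds

For $0<\delta<1$ define the *trimmed expectation* of an integrable $g\ge0$ by

$$\pi^\delta g=\inf\{\pi(g1_A):\pi(A)\ge1-\delta\}.\tag{7}$$

It increases to $\pi g$ as $\delta\downarrow0$, by absolute continuity of the integral, and it equals $\pi g$ on a one-point space. Put $a_\delta(\theta)=\alpha^\delta u_\theta$ and $c_\delta(\theta)=\beta^\delta v_\theta$. The first theorem assumes nothing about how $u_\theta$ and $v_\theta$ depend on $\theta$.

**Theorem 1.** *Under (5), the following holds with probability one. For every $\delta\in(0,1)$, all sufficiently large $n$, and all $\theta\in\Theta_n$ simultaneously,*

$$\log\frac{(1-\delta)\,a_\delta(\theta)}{(1+\delta)\,c_{1/n}(\theta)}\ \le\ \tilde l_n(\theta)\ \le\ \log\frac{(1+\delta)\,a_{1/n}(\theta)}{(1-\delta)\,c_\delta(\theta)}.\tag{8}$$

PROOF. Apply Proposition 1 of the appendix to $\{u_\theta:\theta\in\Theta_n\}$ and to $\{v_\theta:\theta\in\Theta_n\}$, and divide. Under our conventions $\log(s/t)$ is nondecreasing in $s$ and nonincreasing in $t$, so zeros cause no difficulty. □

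For $F\subset\Theta$ define

$$l_\delta=\log(a/c_\delta),\qquad U(F)=\inf_{\delta}\sup_Fl_\delta .$$

Thus $U(F)$ is the largest log likelihood attainable on $F$ when the normalizing integral may omit a set of vanishingly small probability. We always have $U(F)\ge\sup_Fl$, with equality for a known normalizer.

**Corollary 1.** *Suppose the grids satisfy (5) and increase to $D$. With probability one, for all $F\subset\Theta$ simultaneously,*

$$\sup_{F\cap D}l\ \le\ \liminf_n\sup_F\tilde l_n\ \le\ \limsup_n\sup_F\tilde l_n\ \le\ U(F).\tag{9}$$

*For complete data the same is true of $l_n^\circ$.*

PROOF. In (8) use $a_{1/n}\le a$ and $c_{1/n}\le c$. Take the supremum over $F$ in the upper bound, and fix a point of $F\cap D$ in the lower bound. Letting $n\to\infty$ and then $\delta\downarrow0$ gives (9).

For $l_n^\circ$, the first inequality is the strong law at the countably many points of $D$. For the last, take $K_n=\lceil\{n\log(n|\Theta_n|)\}^{1/2}\rceil$, which satisfies (5). Since $E_nv\ge(Km/n)\tilde E_nv$, we have $l_n^\circ\le\tilde l_n+\log(n/Km)$, and $Km/n\to1$. □

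### 2.2 Hypoconvergence

The condition that replaces pointwise semicontinuity and (4) is

$$\inf_{B\in\mathcal N(\theta)}U(B)=l(\theta)\quad\text{for every }\theta.\tag{10}$$

Call $v$ *setwise lower semicontinuous* if $\theta\mapsto\beta(v_\theta1_A)$ is lower semicontinuous for every measurable $A$. Continuity of $\theta\mapsto v_\theta$ in $L^1(\beta)$, even in the weak topology, is enough.

**Theorem 2.** *If (10) holds and the grids are admissible, then $\tilde l_n$ hypoconverges to $l$ with probability one. For complete data, so does $l_n^\circ$. Moreover:*

*(a) Condition (10) holds if $a$ is upper semicontinuous and $v$ is setwise lower semicontinuous.*

*(b) For a known normalizer, (10) says exactly that $l$ is upper semicontinuous. This is necessary for $l$ to be the hypo-limit of any sequence.*

*(c) For complete data, (10) is necessary for $\tilde l_n$ to hypoconverge to $l$ almost surely on all admissible grids. If the sampler is stationary, the same holds for $l_n^\circ$.*

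PROOF. For $B\in\mathcal N(\theta)$, admissibility gives $\sup_{B\cap D}l=\sup_Bl\ge l(\theta)$. So (9) and (10) imply (3).

For (a), fix $\theta$ and $\epsilon>0$. We claim that

$$c_\delta>c(\theta)-\epsilon\ \text{ on }B,\quad\text{for some }\delta\text{ and some }B\in\mathcal N(\theta).\tag{11}$$

If not, there are points $\varphi_k\to\theta$ and sets $A_k$ with $\beta(A_k)\ge1-2^{-k}$ and $\beta(v_{\varphi_k}1_{A_k})\le c(\theta)-\epsilon/2$. Put $C_j=\bigcap_{k\ge j}A_k$. Then

$$\beta(v_\theta1_{C_j})\le\liminf_k\beta(v_{\varphi_k}1_{C_j})\le c(\theta)-\epsilon/2 .$$

But $\beta(C_j)\to1$, so the left side tends to $c(\theta)$. This contradiction proves (11). Now take $\epsilon<c(\theta)$ and shrink $B$ so that $a\le a(\theta)+\epsilon$ on it. Then $U(B)\le\log\{(a(\theta)+\epsilon)/(c(\theta)-\epsilon)\}$, and letting $\epsilon\downarrow0$ gives (10).

For (b), note that $U(B)=\sup_Bl$. Any function of the form $\theta\mapsto\inf_{B\in\mathcal N(\theta)}S(B)$ is upper semicontinuous, and a hypo-limit has this form.

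For (c), suppose $l(\theta)<R<\inf_{B\in\mathcal N(\theta)}U(B)$. For $n\ge2$ choose $\varphi_n$ within $1/n$ of $\theta$ with $l_{1/n^2}(\varphi_n)>R$. Take any admissible grids and adjoin $\varphi_2,\dots,\varphi_n$ to $\Theta_n$. They remain admissible. Since $a_\delta=a$ and $c_{1/n}\le c_{1/n^2}$, the lower bound in (8) gives $\liminf_n\tilde l_n(\varphi_n)\ge R$ almost surely. This contradicts (3).

For $l_n^\circ$, choose $A_n$ with $\beta(A_n^c)\le n^{-2}$ and $\beta(v_{\varphi_n}1_{A_n})<e^{-R}a(\varphi_n)$. A stationary chain leaves $A_n$ by time $n$ with probability at most $1/n$. Markov's inequality therefore gives

$$\Pr\{l_n(\varphi_n)<R-\epsilon\}\le1/n+e^{-\epsilon}.$$

So $l_n(\varphi_n)\ge R-\epsilon$ infinitely often with probability at least $1-e^{-\epsilon}$. Taking $0<\epsilon<R-l(\theta)$ finishes the proof. □

The hypotheses of each of Geyer's Theorems 1–3 imply those of (a). Pointwise lower semicontinuity gives the setwise kind by Fatou's lemma. Upper semicontinuity of $a$ is assumed in his Theorem 1 and follows from dominated convergence in the other two. Section 3 gives families that satisfy (a) and for which $l_n$ fails to hypoconverge to $l$ with every sampler.

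REMARK. Suppose $u$ is setwise lower semicontinuous and $a$ is upper semicontinuous. Then (11), applied to $u$, and Proposition 1 show that almost surely $\tilde E_nu_{\theta_n}\to a(\theta)$ whenever $\theta_n\in\Theta_n$ and $\theta_n\to\theta$. This has two consequences.

First, if $v$ and $c$ satisfy the same assumptions, then $\tilde l_n(\theta_n)\to l(\theta)$ along all such sequences. This covers every family in which $u_\theta$ and $v_\theta$ are $L^1$-continuous.

Second, let the grids satisfy (5) and increase to any dense set, and let $r_n\theta$ be a grid point nearest to $\theta$. Assume the hypotheses of Geyer's Theorem 3, with (4) weakened to upper semicontinuity of $a$. Then $\log(\tilde E_nu_{r_n\theta}/E_nv_\theta)$, which is defined on all of $\Theta$, hypoconverges to $l$ almost surely. Indeed, its numerator converges to $a(\theta)$ along every sequence tending to $\theta$, and his Theorem 1 applies to its denominator.

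### 2.3 The Maximizer

Because (9) holds for all sets, and not only for small neighborhoods, it also rules out escape to infinity.

**Theorem 3.** *Let $\hat\theta$ maximize $l$, with $l(\hat\theta)>-\infty$. Suppose the grids are admissible and*

$$U(\Theta)=l(\hat\theta),\qquad U(\Theta\setminus B)<l(\hat\theta)\quad\text{for every }B\in\mathcal N(\hat\theta).\tag{12}$$

*Then, with probability one, $\sup\tilde l_n\to l(\hat\theta)$, and every sequence with $\tilde l_n(\hat\theta_n)\ge\sup\tilde l_n-o(1)$ converges to $\hat\theta$. For complete data the same is true of $l_n^\circ$. Moreover:*

*(a) For a known normalizer, (12) says only that $\hat\theta$ is well separated, that is, $\sup_{\Theta\setminus B}l<l(\hat\theta)$ for every $B\in\mathcal N(\hat\theta)$.*

*(b) Condition (12) holds if $\Theta$ is compact, (10) holds, and $\hat\theta$ is unique.*

*(c) For complete data, (12) is necessary for the conclusion about $\tilde l_n$ to hold on all admissible grids.*

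PROOF. Taking $F=\Theta$ in (9) gives $\sup\tilde l_n\to l(\hat\theta)$. Taking $F=\Theta\setminus B$ then shows that $\hat\theta_n\in B$ eventually. Part (a) follows from $U(F)=\sup_Fl$.

For (b), let $F$ be compact and $R>\sup_Fl$. By (10), $F$ is covered by finitely many open sets $B_i$ with $l_{\delta_i}<R$ on $B_i$. Using the smallest $\delta_i$ shows that $U(F)\le R$. Hence $U(F)=\sup_Fl$. Condition (10) also makes $l$ upper semicontinuous, so this supremum is attained when $F$ is nonempty. Apply this to $\Theta$ and to $\Theta\setminus B$.

For (c), given a nonempty $F$, choose $\varphi_n\in F$ with $l_{1/n}(\varphi_n)\ge\min(U(F),n)-1/n$, and adjoin these points to the grids as before. By (8), $\liminf_n\tilde l_n(\varphi_n)\ge U(F)$. For $F=\Theta$, convergence of the maxima forces $U(\Theta)=l(\hat\theta)$. For $F=\Theta\setminus B$, if $U(F)\ge l(\hat\theta)$, then the $\varphi_n$ are approximate maximizers that stay outside $B$. □

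The condition in (a) is needed even for approximate maximizers of the exact likelihood to converge. Thus, with a known normalizer and admissible grids, simulation imposes no further condition.

For an unknown normalizer there is a simple test. If $\beta\{v_\theta\ge Ra(\theta)\}\ge2\delta$, then $l_\delta(\theta)\le-\log(\delta R)$. Suppose that for some $\delta$ and every $R$ this inequality holds for all $\theta$ outside a compact set depending on $R$. Then the proof of (b) gives (12) from (10) and uniqueness, without compactness of $\Theta$.

### 2.4 Profiles and Level Sets

Geyer's Theorems 5 and 6, on profiles over a compact parameter space and on level sets, use only hypoconvergence and so apply under Theorem 2. With a known normalizer, compactness can be dropped here as well. Given a continuous map $\gamma$ from $\Theta$ to a metric space, the *profile* of $f$ is the function $\xi\mapsto\sup_{\gamma^{-1}(\xi)}f$.

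**Theorem 4.** *For a known normalizer and admissible grids, with probability one the profile of $\tilde l_n$ hypoconverges to the least upper semicontinuous majorant of the profile of $l$.*

PROOF. For open $B$, the set $F=\gamma^{-1}(B)$ is open, so both ends of (9) equal $\sup_Fl$. Hence the supremum over $B$ of the profile of $\tilde l_n$ converges to that of the profile of $l$. Take the infimum over neighborhoods. □

## 3 The Need for the Cap, the Grid and Separation

### 3.1 The Cap

With independent sampling and $c\equiv1$, Wald's condition is necessary for $l_n$ itself, by a standard argument. Suppose $W=\sup_{\varphi\in B}u_\varphi$ is measurable and $\alpha W=\infty$. The second Borel–Cantelli lemma gives $\limsup_nW(X_n)/n=\infty$, and hence $\limsup_n\sup_Bl_n=\infty$. If this occurs for every $B\in\mathcal N(\theta)$, then (3) fails at $\theta$.

A grid alone does not repair the failure. Let the missing $X$ have density $f(x-\theta)$, where $f(t)\propto|t|^{-1/2}e^{-|t|}$ for $t\ne0$, and let $Y$ given $X$ be $N(X,1)$. The likelihood is smooth and strictly decreasing in $|\theta-y|$. By Theorems 2 and 3, with the standard choice $\tilde l_n$ hypoconverges to $l$ and its maximizer tends to $y$.

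On the other hand, the weights are $u_\theta(x)=f(x-\theta)/f(x-\psi)$. Fix a simulated point $X_i\ne\psi$. For large $n$ some grid point differs from $X_i$ by a nonzero amount at most $2^{-p}$. At that point

$$l_n\ge\tfrac12p\log2-\log n-O(1)\to\infty .$$

The simulated points are almost surely dense. So both $l_n$ and $l_n^\circ$ hypoconverge to $+\infty$, whatever the sampler.

In regular problems the cap is inactive with high probability.

**Theorem 5.** *Suppose the chain for $\alpha$ is stationary, (5) holds, and $K_n^2=o(n)$. Suppose $0\le g_-\le u_\theta\le g_+$ for all $\theta\in B$, where $\alpha g_+<2\alpha g_-$ and the average of $m$ successive values of $g_+$ has variance $O(1/m)$. Then, with probability tending to one, $\tilde E_nu_\theta=E_{Km}u_\theta$ for all $\theta\in B$. The same holds for $v$.*

PROOF. Choose $\delta$ and $t$ with $\alpha g_+<t<2(1-\delta)\alpha^\delta g_-$. By Proposition 1, eventually $2\operatorname{med}_nu_\theta\ge2\operatorname{med}_ng_->t$ for all $\theta\in B$. By Chebyshev's inequality, the probability that some batch mean of $g_+$ exceeds $t$ is $O(K/m)$, which tends to zero. □

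### 3.2 The Grid

The cap alone is not enough either. Let the sample space and $\Theta$ both be the circle $\mathbb R/\mathbb Z$, and let $O$ be a dense open set of measure $1/2$. Take complete data $x$, with $h_\psi\equiv1$ and $h_\theta(z)=2-1_O(z-\theta)$. Then $c\equiv3/2$, $a$ is upper semicontinuous, and $v_\theta$ is $L^1$-continuous, so Theorem 2(a) applies.

For any sample, however, the set of $\varphi$ such that $x-\varphi$ and all the $X_i-\varphi$ lie in $O$ is dense, being a finite intersection of dense open sets. On this set the Monte Carlo log likelihood is $0$, capped or not. Since $l(\theta)=\log(2/3)$ whenever $x-\theta\in O$, (3) fails without a grid. Decadt, de Cooman and De Bock (2019) give a related failure of importance sampling.

The growth rate allowed for $l_n^\circ$ is sharp. Let $\beta$ be uniform on $[0,1]$, sample independently, and take $\Theta=\{0\}\cup\{1/k:k\ge1\}$. Put $a\equiv1$, $v_0=1$ and $v_{1/k}=1+r_k/2$, where the $r_k$ are the Rademacher functions. Then $l\equiv0$, and $v$ is weakly continuous by Bessel's inequality.

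Fix $\epsilon>0$ and let $\Theta_n$ consist of $0$ and the $1/k$ with $k\le e^{\epsilon n}$. The signs $r_k(X_i)$ are independent. By Cramér's theorem there is an $\eta>0$ with $\Pr(E_nr_k\le-\eta)\ge e^{-\epsilon n/2}$ for large $n$. The probability that this event occurs for no $k$ in $(n,e^{\epsilon n}]$ is therefore summable in $n$. So almost surely $\liminf_n\sup_Bl_n^\circ\ge-\log(1-\eta/2)>0$ for every $B\in\mathcal N(0)$.

### 3.3 Separation

One might hope that a better algorithm would extend Theorem 3(a) to unknown normalizers. None does, within the following broad class.

A *black-box procedure* repeatedly chooses a point $j$ of the sample space and is shown the whole function $\theta\mapsto h_\theta(j)$. Its choices may depend on its own random numbers and on all it has seen. It announces each estimate $\hat\theta_n$ after an almost surely finite number of steps. This covers adaptive importance sampling and Metropolis–Hastings runs at any adaptively chosen parameter values.

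**Theorem 6.** *Let $\Theta=\mathbb R$, let the sample space be $\{0,1,2,\dots\}$, and let the complete data be $x=0$. For every black-box procedure there is a family for which $\hat\theta_n$ does not converge in probability to the maximum likelihood estimate. The family can be chosen so that $h_\theta(j)$ is positive and $C^\infty$ in $\theta$, $\sum_j\sup_{\theta\in B}h_\theta(j)<\infty$ for bounded $B$, and $l$ is $C^\infty$, has a unique maximizer, and tends to $-\infty$ as $|\theta|\to\infty$.*

PROOF. Let $\rho$ be $C^\infty$, positive on $(-1,1)$ and zero elsewhere, with $\sum_{k\in\mathbb Z}\rho(\theta-k)=1$. Given $z:\mathbb Z\to\{1,2,\dots\}\cup\{\infty\}$ with at most one infinite value, put

$$h_\theta(j)=2^{-j-1}+\sum_{k:\,z_k=j}(1+|k|)\,\rho(\theta-k).$$

With $h_\psi(j)=2^{-j-1}$ we have $a\equiv1$ and

$$c(\theta)=1+\sum_{k:\,z_k<\infty}(1+|k|)\,\rho(\theta-k).$$

These families have the stated properties. The maximizer of $l$ is $k$ if $z_k=\infty$, and it is $0$ if $z$ is finite everywhere.

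Suppose a procedure is consistent for all of them. Put $k_1=1$ and $J_0=0$. Let $z^{(1)}_k=|k|+1$, except that $z^{(1)}_{k_1}=\infty$.

Given $z^{(r)}$, with its infinite value at $k_r\ge1$, choose $n_r\ge r$ and then $J_r\ge J_{r-1}$ so that the following event has probability at least $1/2$ under $z^{(r)}$: the estimate $\hat\theta_{n_r}$ exceeds $1/2$, and only points $j\le J_r$ are examined before it is announced. Put $k_{r+1}=\max(k_r,J_r)+1$. Obtain $z^{(r+1)}$ by changing the value at $k_r$ to $J_r+1$, and the value at $k_{r+1}$ from $k_{r+1}+1$ to $\infty$.

Each entry changes at most twice, and the limit $z$ is finite everywhere. Every change made from stage $r$ onward replaces one value above $J_r$ by another. Hence $z$ and $z^{(r)}$ give the same functions $\theta\mapsto h_\theta(j)$ for $j\le J_r$. Under $z$, therefore, $\Pr(\hat\theta_{n_r}>1/2)\ge1/2$ for every $r$, although the maximizer is $0$. This is a contradiction. □

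That finitely many observations cannot exclude hidden mass is the idea of Bahadur and Savage (1956); Xu (2026) uses it for sampler diagnostics. The construction by stages resembles that of Adams and Nobel (1998).

## 4 Discussion

For the usual Monte Carlo likelihood, missing data are the hard case and an unknown normalizer is the easy one. After capping, the order is reversed. Maximization is endangered by overestimating the numerator or underestimating the denominator. Markov's inequality guards against the first error for every family, and batching makes the guard strong enough for a whole grid. Nothing guards against the second, because the mass may lie where the sampler has not been. Conditions (10) and (12) say when such mass is harmless.

Some limits should be stated. The convergence theorems concern gridded likelihoods, not $l_n$ on the whole of $\Theta$. When $l$ is discontinuous, an admissible grid may depend on $l$. When data are missing and the normalizer is also unknown, we have proved (10) and (12) sufficient but not necessary. We give no rates, and we do not address the cost of finding the maximum over a grid.

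## A Appendix

### A.1 Batches of a Harris Chain

Let $X_1,X_2,\dots$ be positive Harris recurrent, with kernel $P$ and invariant distribution $\pi$. We use two standard facts (Meyn and Tweedie, 2009, Theorems 5.4.4, 13.3.3 and 17.1.7).

First, averages of a $\pi$-integrable function converge almost surely to its integral, from any start. Second, if $\nu$ is the period, there are probability measures $\pi_1,\dots,\pi_\nu$ with average $\pi$ and with $\pi_jP=\pi_{j+1}$ (indices modulo $\nu$), such that

$$\Delta_t(x)=\min_j\sup_A|P^t(x,A)-\pi_j(A)|$$

decreases to zero for $\pi$-almost all $x$.

Let $\Pi$ and $\Pi_j$ be the laws of $m$ successive states when the first has law $\pi$ and $\pi_j$ respectively. Then $\Pi_j\le\nu\Pi$. Write $Z_k$ for the $k$-th batch and $\bar g$ for the average of $g$ over a batch. We assume $K/n\to0$ throughout, so that $m\to\infty$.

Blocking is a familiar route to uniform laws under dependence (Nobel and Dembo, 1993). In the next lemma, the use of entrance times avoids the need for a mixing rate.

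**Lemma 1.** *Let $\mathcal F_n$ be nonrandom finite sets of measurable functions of a batch, with values in $[0,1]$ and $\log(n|\mathcal F_n|)=o(K_n)$. With probability one,*

$$\limsup_n\max_{\phi\in\mathcal F_n}\Big\{\frac1K\sum_{k=1}^K\phi(Z_k)-\max_j\Pi_j\phi\Big\}\le0.$$

PROOF. Fix $\epsilon\in(0,1)$. Choose $r$ so that $G=\{\Delta_r\le\epsilon\}$ has $\pi(G)\ge1-\epsilon$, and let $n$ be so large that $m\ge2r$. For $k\ge2$, let $I_k$ indicate that one of the first $m-r$ states of batch $k-1$ lies in $G$, and let $\tau_k$ be the time of the first such state. Put $I_1=0$.

Fix $\phi\in\mathcal F_n$, and put $b=\max_j\Pi_j\phi$ and $D_k=I_k\{\phi(Z_k)-b-\epsilon\}$. On $\{\tau_k=t\}$, batch $k$ begins more than $r$ steps after time $t$. Given $X_1,\dots,X_t$, the law of its first state is thus within $\epsilon$ of some $\pi_j$, so the conditional expectation of $\phi(Z_k)$ is at most $b+\epsilon$. Summing over $t$ gives

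$$E(D_k\mid X_1,\dots,X_{(k-2)m})\le0 .$$

Also $|D_k|\le2$, and $D_k$ is determined by $X_1,\dots,X_{km}$. The partial sums of the $D_k$ over even $k$ and over odd $k$ are therefore supermartingales. The Azuma–Hoeffding inequality (Azuma, 1967), applied to each, gives

$$\Pr\Big(\sum_kD_k\ge2\epsilon K\Big)\le2e^{-\epsilon^2K/8}.$$

After multiplication by $|\mathcal F_n|$ this is still summable in $n$. So almost surely, for large $n$, $\sum_kD_k<2\epsilon K$ for every $\phi\in\mathcal F_n$.

Each $k\ge2$ with $I_k=0$ accounts for at least $m/2$ visits to $G^c$ in batch $k-1$. The strong law for the single function $1_{G^c}$ gives $\limsup_nK^{-1}\sum_k(1-I_k)\le2\epsilon$. Since $\phi(Z_k)\le b+\epsilon+D_k+(1-I_k)$, the limit superior in the lemma is at most $5\epsilon$. Let $\epsilon\downarrow0$ along a sequence. □

**Lemma 2.** *The quantity $V_m=\sup_{0\le g\le1}\Pi(\bar g-\pi g)^2$ tends to zero as $m\to\infty$.*

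PROOF. Put $g_0=g-\pi g$, and fix $x$ and $r$. There is a $j$ such that $|P^tg_0(x)-\pi_{j+t-r}\,g_0|\le\Delta_r(x)$ for all $t\ge r$. Any $\nu$ consecutive terms $\pi_ig_0$ sum to zero, so

$$\Big|\sum_{t=1}^sP^tg_0(x)\Big|\le r+\nu+s\Delta_r(x).$$

Expanding the square,

$$\Pi(\bar g-\pi g)^2=\frac{\pi g_0^2}{m}+\frac2{m^2}\sum_{s=1}^{m-1}\pi\Big(g_0\sum_{t=1}^sP^tg_0\Big)\le\frac{1+2r+2\nu}{m}+\pi\Delta_r .$$

Let $m\to\infty$ and then $r\to\infty$. □

### A.2 Capped Averages

**Proposition 1.** *Let $\mathcal G_n$ be nonrandom finite sets of nonnegative $\pi$-integrable functions with $\log(n|\mathcal G_n|)=o(K_n)$. With probability one, for every $\delta\in(0,1)$, all sufficiently large $n$, and all $g\in\mathcal G_n$,*

$$(1-\delta)\,\pi^\delta g\ \le\ \tilde E_ng\ \le\ (1+\delta)\,\pi^{1/n}g .$$

*The lower bound also holds for $\operatorname{med}_ng$.*

PROOF. The bounds become stronger as $\delta$ decreases, so it suffices to treat one $\delta$ at a time. We apply Lemma 1 to at most three functions for each $g\in\mathcal G_n$. All $o(1)$ terms below are uniform in $g$.

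For the upper bound, choose $A$ with $\pi(A)\ge1-1/n$ and

$$\mu:=\pi(g1_A)\le(1+1/n)\,\pi^{1/n}g .$$

This is possible even if $\pi^{1/n}g=0$. In that case $\pi(g>0)\le1/n$, because (7) gives $\pi^{1/n}g\ge t\{\pi(g>t)-1/n\}$ for every $t>0$, and we take $A=\{g=0\}$.

Under $\Pi_j$, the batch leaves $A$ with probability at most $\nu m/n=o(1)$. The batch mean of $g1_A$ has expectation at most $(1+\nu/m)\mu$, since the batch is contained in $\lceil m/\nu\rceil$ full cycles. Hence, by Markov's inequality,

$$\Pi_j(\bar g>3\mu)\le\tfrac13+o(1),$$

and if $\mu>0$ we also have

$$\Pi_j\min\{\bar g/(6\mu),1\}\le\tfrac16+o(1).$$

By the first estimate and Lemma 1, eventually fewer than half of the batch means exceed $3\mu$, so $\operatorname{med}_ng\le3\mu$. If $\mu=0$, this gives $\tilde E_ng=0$. Otherwise the second estimate and Lemma 1 give

$$\tilde E_ng\le\frac1K\sum_k\min(\bar g_k,6\mu)\le(1+o(1))\,\mu .$$

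This proves the upper bound.

For the lower bound, let $q=\inf\{t\ge0:\pi(g\le t)\ge1-\delta\}$ and $s=\pi\min(g,q)$. Since $\pi(g\le q)\ge1-\delta$, we have $s\ge\pi^\delta g$. If $q=0$ there is nothing to prove. Otherwise $\pi(g\ge q)\ge\delta$, so $s\ge\delta q$. Chebyshev's inequality and Lemma 2, applied to $\min(g,q)/q$, give

$$\Pi_j\{\bar g<(1-\delta/2)s\}\le4\nu V_m/\delta^4=o(1).$$

By Lemma 1, eventually at most a fraction $\delta/2$ of the batch means lie below $(1-\delta/2)s$. Then $\operatorname{med}_ng\ge(1-\delta/2)s$. Each of the other batch means is still at least $(1-\delta/2)s$ after capping, so

$$\tilde E_ng\ge(1-\delta/2)^2s\ge(1-\delta)\,\pi^\delta g .\qquad\square$$
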